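# How Many Surplus Lags? Sharp Size Bounds for Granger Causality Tests in High-Dimensional I(1) VARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much lag augmentation a Granger causality test needs when it is run on a subset of the series in a large vector autoregression (VAR). We consider VARs of any dimension that have i.i.d. errors and are at most I(1), under uniform bounds on their parameters. A correctly specified regression retains $s$ given controls. The controls and the dependent variable receive $m$ surplus lags, and the causing variable receives at least $\max(1,m)$. As the sample grows with these numbers fixed, the worst-case rejection probability exceeds the nominal level by an amount of exact order $\min\{1,s/(m+1)\}$. The smallest valid critical value has exact order $1+s/(m+1)$. The required augmentation is thus governed by the number of controls, although the order of integration is one. If only the causing variable is augmented, as proposed by Hecq, Margaritella and Smeekes (2023), the asymptotic size tends to one as $s$ grows. In a Gaussian example this failure affects every sufficiently sparse selection rule that retains the relevant controls, while the test without augmentation is valid.

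## 1 Introduction

In this paper we ask how far lag augmentation can make Granger causality tests uniformly valid in high-dimensional non-stationary VARs. Toda and Yamamoto (1995) and Dolado and Lütkepohl (1996) showed that a VAR fitted in levels yields $\chi^2$ tests once it is extended by lags that are not tested. The reason, which goes back to Sims et al. (1990), is that the tested coefficients can then be attached to stationary regressors. The resulting rule is to add as many surplus lags as the maximal order of integration.

Hecq, Margaritella and Smeekes (2023), below HMS, carry this rule to large systems. They choose controls by the double selection of Belloni et al. (2014) and give surplus lags only to the causing variable, a device also used by Bauer and Maynard (2012). They state a uniform $\chi^2$ limit under high-level conditions. One condition requires that the retained regressors can be rotated into blocks that behave as I(0), I(1) and I(2) series, and it is verified for a fixed process. One would like to replace such conditions by bounds on the parameters of the VAR.

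Existing results make this look plausible. Lag augmentation gives uniformly valid inference in the settings of Inoue and Kilian (2020), Montiel Olea and Plagborg-Møller (2021) and Holberg and Ditlevsen (2023). Guo et al. (2026) find that further lags also protect local projections against local misspecification. These results do not concern regressions that discard part of a large system. In high dimensions, Gao et al. (2024) use instruments in place of surplus lags, with regressors that are either stationary or local to unity. We know of no earlier bound on the worst-case size of a lag-augmented test in terms of the numbers of controls and surplus lags.

We give matching upper and lower bounds for VARs with i.i.d. errors that are uniformly at most I(1). The dimension of the VAR is unrestricted, while the number $s$ of retained controls and the number $m$ of their surplus lags are fixed as the sample grows. The causing variable receives at least $\max(1,m)$ surplus lags. The excess asymptotic size then has exact order

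$$\min\Big\{1,\frac{s}{m+1}\Big\}.$$

Hence no fixed augmentation is uniformly valid, even with a single control. The distortion vanishes if and only if $m/s\to\infty$. For the design of HMS, where $m=0$, the size tends to one with $s$, however many lags the causing variable receives. Selection errors play no part in this, since the bounds hold for an oracle that knows the relevant controls.

The failure arises because the retained series need not form a VAR. They can inherit, from discarded series, stochastic trends that are no larger than their stationary parts. Such series are of the nearly integrated, nearly white noise type studied by Nabeya and Perron (1994); see also Ng and Perron (1997). It is also known that unit-root biases grow with the number of integrated regressors (Abadir et al., 1999). We show that the two effects combine in the lag-augmented statistic, and that only a long lag window on the controls removes the resulting distortion.

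Section 2 sets out the tests and a family of unfavourable processes. Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A, and Appendix B checks that the family satisfies our assumption.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $e_j$ for the $j$-th unit vector. The positive constants $c$ and $C$ may change from line to line. They depend only on the lag order $p$, the level $\alpha$ and the bound $\kappa$ introduced below.

## 2 Lag-Augmented Tests on a Subset of the VAR

Section 2.1 defines the model and the asymptotic size of the tests. Section 2.2 introduces the processes behind the lower bounds.

### 2.1 The Model and the Tests

Let $z_t=(y_t,x_t,w_t',h_t')'$ be $K$-dimensional. We test whether $x_t$ Granger causes $y_t$. The $s$ controls in $w_t$ are retained in the regression and the series in $h_t$ are discarded. The data follow

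$$z_t=A_1z_{t-1}+\dots+A_pz_{t-p}+u_t,\qquad t=1,\dots,T,\tag{1}$$

with $z_t=0$ for $t\le0$. Put $A(L)=I-\sum_jA_jL^j$ and $A(L)^{-1}=\sum_{j\ge0}\Psi_jL^j$. The error in the equation for $y_t$ is $u_{y,t}$, with variance $\sigma^2$.

**Assumption 1.** For a constant $\kappa<\infty$:

(a) The $u_t$ are i.i.d. with mean zero and covariance matrix $\Sigma$, where $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Moreover $\mathbb E(v'u_t)^4\le\kappa$ for all unit vectors $v$.

(b) We have $\sum_{j=1}^p\|A_j\|\le\kappa$, and $\sum_{j\ge0}(j+1)\|\Psi_j-\Psi_\infty\|\le\kappa$ for some matrix $\Psi_\infty$.

Part (b) is a uniform version of the Granger representation. It makes $z_t$ the sum of a random walk with loading $\Psi_\infty$ and a short-memory process. Any cointegration rank is allowed.

Let $\mathcal P_s$ collect all processes (1), of any dimension $K\ge s+2$, that satisfy Assumption 1 and whose equation for $y_t$ involves only lags of $y_t$ and $w_t$. On $\mathcal P_s$ the null hypothesis holds and no relevant control is omitted.

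For integers $d,m\ge0$ we estimate by least squares

$$y_t=\sum_{j=1}^{p+d}\beta_jx_{t-j}+\sum_{j=1}^{p+m}\big(\delta_{y,j}y_{t-j}+\delta_{w,j}'w_{t-j}\big)+u_{y,t}.\tag{2}$$

Let Wald denote the usual statistic for $\beta=(\beta_1,\dots,\beta_p)'=0$. The choice $m=0$ is the second-stage regression of HMS with oracle selection. The choice $m=d$ applies the Toda–Yamamoto rule to all retained series. The proofs show that Wald is tight under the null, so the LM statistic differs from it by $o_p(1)$ and obeys the same results.

For a critical value $q$, define the asymptotic size and the smallest valid critical value by

$$\mathrm{Sz}_{s,d,m}(q)=\limsup_{T\to\infty}\sup_{P\in\mathcal P_s}P(\mathrm{Wald}>q),\qquad \mathrm{cv}_{s,d,m}=\inf\{q:\mathrm{Sz}_{s,d,m}(q)\le\alpha\}.$$

We write $q_\alpha$ for the $1-\alpha$ quantile of $\chi^2_p$.

### 2.2 Controls with Weak Trends

Let the discarded series form $s$ blocks of size $M$, with

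$$h_{j,t}=\iota\iota'h_{j,t-1}+\varepsilon_{j,t},\qquad \iota=M^{-1/2}(1,\dots,1)',\qquad j=1,\dots,s.$$

Then $f_t=(\iota'h_{1,t},\dots,\iota'h_{s,t})'$ is a vector of random walks. For a unit vector $b\in\mathbb R^s$, a number $\gamma\in(0,1]$ and loadings $\lambda\in[0,\infty)^s$, let

$$\begin{aligned}
x_t&=\tfrac12x_{t-1}+\xi_t,\\
w_t&=T^{-1/2}\operatorname{diag}(\lambda)f_{t-1}+\gamma b\,\big(x_{t-p}-\tfrac12x_{t-p+1}\big)+v_t,\\
y_t&=\frac1p\sum_{k=1}^pb'w_{t-k}+\frac{b'\Delta f_t+\varepsilon_{0,t}}{\sqrt2}.
\end{aligned}\tag{3}$$

All entries of $\xi_t,v_t,\varepsilon_{0,t},\dots,\varepsilon_{s,t}$ are independent standard normal. Appendix B shows that (3) belongs to $\mathcal P_s$ when $T\ge\max_j\lambda_j^2$ and $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $p$. Its only characteristic roots are 1 and 2.

When $x_t$ is in its stationary regime, the tested lags $x_{t-1},\dots,x_{t-p}$ are independent of all lags of all other series. The population first-stage regressions of these lags therefore contain no controls at all.

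The surplus lag changes this picture. The combination $x_{t-p-1}-\frac12x_{t-p}$ is correlated with $b'w_{t-1}$, so partialling out the controls passes some of their trend to the tested regressors. The sample covariance of that trend with $u_{y,t}$ contains the Itô term $-\frac12$ of $\int W\,dW=\frac12W(1)^2-\frac12$. The other weak trends fit away most of the visible trend, but they leave the Itô term in place.

**Remark 1.** Loadings of order $T^{-1/2}$ arise naturally in large systems. If $M=T/\lambda_j^2$, then $T^{-1/2}\lambda_jf_{j,t}$ is simply the cross-sectional average of block $j$.

## 3 Theoretical Properties

Our main result gives the order of the size distortion for every $s$ and $m$.

**Theorem 1.** *Fix $p\ge1$, $\alpha\in(0,1)$ and $\kappa\ge\kappa_0$. For all $s\ge1$, $m\ge0$ and $d\ge\max(1,m)$,*

$$c\min\Big\{1,\frac s{m+1}\Big\}\le \mathrm{Sz}_{s,d,m}(q_\alpha)-\alpha\le C\min\Big\{1,\frac s{m+1}\Big\},\tag{4}$$

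$$c\Big(1+\frac s{m+1}\Big)\le \mathrm{cv}_{s,d,m}\le C\Big(1+\frac s{m+1}\Big).\tag{5}$$

*Moreover, $\mathrm{Sz}_{s,d,m}(q_\alpha)\to1$ as $s/(m+1)\to\infty$, uniformly in $d$. This limit and the lower bounds hold for every $d\ge1$, already over Gaussian VARs with $K=2s+2$.*

The upper bounds hold whatever the dimension, the cointegration rank and the strength of the trends. The lower bounds show that giving one or two surplus lags to every control improves on $m=0$ by at most a constant factor.

One might hope that a data-driven first stage would rescue the test by selecting the series that generate the trends. The next result rules this out for sparse selections.

Fix integers $\bar d\ge1$ and $\bar m\ge0$ and a sequence $k_T=o(\sqrt T/\log T)$. Call a regression *eligible* if, for some $d\le\bar d$ and $m\le\bar m$, its regressors are:

- the first $p+d$ lags of $x_t$ and the first $p+m$ lags of $w_t$;
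- any subset of the first $p+\bar m$ lags of $y_t$;
- at most $k_T$ regressors chosen among the first $p+\bar m$ lags of the entries of $h_t$.

**Theorem 2.** *For every $q>0$ and $\epsilon>0$ there are $\lambda_0$ and $s_0$ such that the following holds for each $s\ge s_0$. Let the data follow (3) with $M=T^2$, $\gamma=1$, all $\lambda_j=\lambda_0$ and $b=s^{-1/2}(1,\dots,1)'$. Then*

$$\liminf_{T\to\infty}P\big(\mathrm{Wald}>q\text{ in every eligible regression with }d\ge1\big)\ge1-\epsilon.$$

*For any data-dependent choice among the eligible regressions with $d=0$, we have $\mathrm{Wald}\xrightarrow{d}\chi^2_p$.*

In this example the equation for $y_t$ has $ps$ non-zero coefficients, all equal to $1/(p\sqrt s)$. A first-stage estimator that is consistent in the maximum norm, as Assumption 2(c) of HMS requires, selects all of them with probability tending to one. If the first stage adds at most $k_T$ regressors from $h_t$, the second stage is eligible. The test then rejects a true null with limiting probability at least $1-\epsilon$, and it would be valid if the surplus lags were dropped.

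**Remark 2.** We do not claim that (3) meets the high-level conditions of HMS. The theorems show that those conditions cannot be replaced by Assumption 1 together with exact sparsity and successful selection.

**Remark 3.** Long lag windows preserve the rate of estimation. The proof of the upper bounds does not use $\beta=0$. It shows that every subsequential limit of $\sqrt T(\hat\beta-\beta)$ has second moment at most $C(1+s/(m+1))$.

**Remark 4.** The lower bounds extend to every larger model, including one with I(2) series or roots local to unity. The upper bounds are proved only under Assumption 1 and for a non-random set of controls. We let $T\to\infty$ before $s$ and $m$ grow, and we do not derive joint growth rates.

## 4 Conclusion

We have quantified the augmentation that uniform validity requires when a Granger causality test uses only part of an I(1) VAR. Under Assumption 1, with $s$ controls and $m$ surplus lags on each, the excess asymptotic size has exact order $\min\{1,s/(m+1)\}$. Restricting the augmentation to the causing variable therefore calls for a critical value of order $s$. For the $\chi^2$ critical value to be nearly correct, $m$ must be large relative to $s$, so that regression (2) has many more than $s^2$ regressors. The corresponding order for I(2) systems remains open.

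## Appendix A. Main Theoretical Results

Throughout, $(W',B)'$ is a Brownian motion on $[0,1]$ in which $W$ is standard and $n$-dimensional and $B$ is standard and scalar. The two may be correlated. We write

$$G=\int_0^1WW'\,dt,\qquad \zeta=\int_0^1W\,dB.$$

The vector of regressors in (2) is $R_t$. The selection matrix $H$ is defined by $H'R_t=(x_{t-1},\dots,x_{t-p})'$.

### A.1 Preliminary Lemmas

**Lemma A.1.** *Take a sequence of error distributions satisfying Assumption 1(a). Let $O_T$ be $n\times K$ with orthonormal rows, and put*

$$\tau_t=T^{-1/2}O_T\Sigma^{-1/2}\sum_{i=1}^tu_i,\qquad \eta_t=\sum_{j=1}^{t-1}D_{j,T}u_{t-j},\qquad r_t=\Lambda_T\tau_{t-1}+\eta_t,$$

*where $n$ and the dimension of $r_t$ are fixed. Suppose that $\sup_T\sum_jj\|D_{j,T}\|<\infty$, that $\sum_jD_{j,T}\Sigma D_{j,T}'\to\Gamma$, that $\Lambda_T\to\Lambda$, and that $\operatorname{Cov}(O_T\Sigma^{-1/2}u_t,u_{y,t}/\sigma)$ converges. Then, jointly,*

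$$\frac1T\sum_tr_tr_t'\xrightarrow{d}S:=\Gamma+\Lambda G\Lambda',\qquad \frac1{\sigma\sqrt T}\sum_tr_tu_{y,t}\xrightarrow{d}\Lambda\zeta+\Gamma^{1/2}Z,$$

*where $Z$ is standard normal and independent of $(W,B)$.*

*Proof.* Truncating $\eta_t$ after $k$ terms changes it by $O(1/k)$ in $L^2$, uniformly in $t$ and $T$. The truncated process is $k$-dependent with bounded fourth moments. Chebyshev's inequality, followed by $k\to\infty$, gives for $v\in[0,1]$

$$T^{-1}\sum_{t\le vT}\eta_t\xrightarrow{p}0,\qquad T^{-1}\sum_{t\le vT}\eta_t\eta_t'\xrightarrow{p}v\Gamma.\tag{A.1}$$

In $T^{-1}\sum_t\tau_{t-1}\eta_t'$ we truncate in the same way and replace $\tau_{t-1}$ by $\tau_{t-k-1}$, the latter at a cost of $O_p(T^{-1/2})$. What remains is a sum of $k$ martingales with variance $O(1/T)$. This cross moment is therefore $o_p(1)$.

The martingale differences $(O_T\Sigma^{-1/2}u_t,\ u_{y,t}/\sigma,\ \eta_tu_{y,t}/\sigma)$ have bounded fourth moments. By (A.1) and the martingale functional central limit theorem, their normalized partial sums converge to a Brownian motion. Its third block has covariance $\Gamma$ and is independent of the first two, which are $(W,B)$.

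For jointly convergent adapted processes, stochastic integrals converge as well when the integrators are martingales with bounded variance (Kurtz and Protter, 1991, Theorem 2.2). This and the continuous mapping theorem give the result. ∎

Suppose now that $r_t=U_TR_t$ with $U_T$ deterministic and invertible, and that $U_TH\to F$. Suppose also that $S$ and $V=F'S^{-1}F$ are almost surely positive definite. The projection of the errors on the regressors then has squared norm $O_p(1)$, so $\hat\sigma^2/\sigma^2\xrightarrow{p}1$. It follows that

$$\mathrm{Wald}\xrightarrow{d}\|Y\|^2,\qquad Y=V^{-1/2}F'S^{-1}(\Lambda\zeta+\Gamma^{1/2}Z).$$

With $\Theta=V^{-1/2}F'S^{-1}\Lambda$, the identity $\Gamma=S-\Lambda G\Lambda'$ gives

$$Y\mid(W,B)\sim N(\Theta\zeta,\ I_p-\Theta G\Theta').\tag{A.2}$$

**Lemma A.2.** *For $0\preceq\Upsilon\preceq I_p$, let $\varphi(\mu,\Upsilon)=P(\|N(\mu,I_p-\Upsilon)\|^2\ge q_\alpha)$. Then*

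$$\varphi(\mu,\Upsilon)\le\alpha+C(\|\mu\|^2+\|\Upsilon\|).$$

*For scalars $\mu$ and $\omega\in[0,\frac12]$, the function $\varphi_1(\mu,\omega)=\varphi(\mu e_1,\omega e_1e_1')$ satisfies, for some $c_\alpha>0$,*

$$\varphi_1-\alpha\ge c\min(1,\mu^2)-C\omega,\qquad |\varphi_1-\alpha-c_\alpha(\mu^2-\omega)|\le C(\mu^4+\omega^2).$$

*Proof.* The first claim is trivial if $\|\Upsilon\|>\frac12$. Otherwise, differentiating the normal density shows that $\varphi$ has bounded derivatives of each order. It is even in $\mu$, and $\varphi(0,0)=\alpha$.

The heat equation gives $\partial_\omega\varphi_1=-\frac12\partial^2_\mu\varphi_1$. The non-central $\chi^2$ tail $\varphi_1(\mu,0)$ is strictly increasing in $\mu^2$, with slope $c_\alpha=\frac12\{P(\chi^2_{p+2}>q_\alpha)-\alpha\}$ at zero. All three claims follow from Taylor's theorem. ∎

The next lemma uses the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011).

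**Lemma A.3.** *(i) For $a>0$,*

$$\mathbb E\,\zeta'(G+a^{-1}I)^{-1}\zeta\le\mathbb E\log\det(I+aG)\le\sqrt{an}.$$

*(ii) For $n\ge2$, we have $\mathbb E\,\zeta'G^{-1}\zeta\le Cn$.*

*Proof.* Integrating $\mathbb E\exp(\theta'\zeta-\frac12\theta'G\theta)\le1$ over $\theta\sim N(0,aI)$ gives $\mathbb E\mathcal L_a\le1$, where

$$\mathcal L_a=\det(I+aG)^{-1/2}\exp\{\tfrac12\zeta'(G+a^{-1}I)^{-1}\zeta\}.$$

Jensen's inequality yields the first bound in (i).

The Karhunen–Loève expansion gives $G=\sum_k\varpi_kg_kg_k'$, with $\varpi_k=\{(k-\frac12)\pi\}^{-2}$ and independent $g_k\sim N(0,I_n)$. Apply $\det(I+XX')=\det(I+X'X)$ and the concavity of $\log\det$ to the partial sums. By monotone convergence,

$$\mathbb E\log\det(I+aG)\le\sum_k\log(1+an\varpi_k)=\log\cosh\sqrt{an}\le\sqrt{an}.$$

For (ii), let $\sigma_{\min}$ be the smallest singular value of the $n\times2n$ Gaussian matrix $(g_1,\dots,g_{2n})$. Halko et al. (2011, Proposition 10.2) give $\mathbb E\sigma_{\min}^{-1}\le \mathrm e\sqrt{2/n}$. Since $\lambda_{\min}(G)\ge\varpi_{2n}\sigma^2_{\min}$, we have $\mathbb E\{n\lambda_{\min}(G)\}^{-1/2}\le C$.

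Let $k^*$ be the least $k\ge0$ with $2^kn\lambda_{\min}(G)\ge1$, so that $\mathbb Ek^*\le C$. Put $\mathcal L=\sum_{k\ge0}2^{-k-1}\mathcal L_{2^kn}$, which has mean at most one. For $a=2^{k^*}n$ we have $G+a^{-1}I\preceq2G$. Keeping only this term of $\mathcal L$ gives

$$\tfrac14\zeta'G^{-1}\zeta\le\log\mathcal L+(k^*+1)\log2+\tfrac12nk^*\log2+\tfrac12\log\det(I+nG).$$

Take expectations and use (i). ∎

**Lemma A.4.** *Let $\Xi_n(a)=e_1'(I+aG)^{-1}\int_0^1W\,dW_1$. If $an\ge1$, then*

$$\mathbb E\big|\Xi_n(a)+\tfrac12\big|\le\tfrac12\sqrt{a/n}+3(an)^{-1/4}.$$

*Proof.* Put $P=(I+aG)^{-1}$ and $J=\int_0^1W\,dW'$. By rotation invariance, $\Xi_n(a)$ has the law of $o'PJo$, where $o$ is uniform on the unit sphere and independent of $W$. Given $W$, this variable has mean $\operatorname{tr}(PJ)/n$ and variance at most $2\|PJ\|_F^2/n^2$.

We have $P^2\preceq P=a^{-1}(G+a^{-1}I)^{-1}$. Lemma A.3(i), applied to each column of $J$, thus bounds the expected conditional variance by $2(an)^{-1/2}$.

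Itô's formula gives $J+J'=W(1)W(1)'-I$. Therefore

$$\frac{\operatorname{tr}(PJ)}n+\frac12=\frac{\operatorname{tr}(I-P)+W(1)'PW(1)}{2n}.$$

Here $\mathbb E\operatorname{tr}(I-P)\le\mathbb E\log\det(I+aG)\le\sqrt{an}$.

For the other term, let $\bar W$ be the average of $W$ over $[1-\ell,1]$, where $\ell=(an)^{-1/2}$. Then $\ell\bar W\bar W'\preceq G$, so $\bar W'P\bar W\le1/(a\ell)$. Also $\mathbb E\|W(1)-\bar W\|^2=n\ell/3$. Hence

$$\mathbb E\,W(1)'PW(1)\le\frac2{a\ell}+\frac{2n\ell}3=\frac83\sqrt{n/a}.$$

The total bound is $\frac12\sqrt{a/n}+\frac43(an)^{-1/2}+\sqrt2(an)^{-1/4}$, which implies the claim. ∎

**Lemma A.5.** *Let $n=1$ and $B=W$. There is $a_0>0$ with $\mathbb E\{(\zeta^2-G)/(1+a_0G)^2\}>0$.*

*Proof.* The classical Laplace transform (see White, 1958) is

$$\mathbb E\exp(\theta\zeta-\ell^2G/2)=\exp(-\theta/2)\,(\cosh\ell-\theta\ell^{-1}\sinh\ell)^{-1/2}$$

for $\theta$ near zero. Put $\psi=(\cosh\ell)^{-1/2}$ and $k=\ell^{-1}\tanh\ell$. Differentiation gives

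$$\mathbb E\,\zeta^2\exp(-\ell^2G/2)=\tfrac14(1-2k+3k^2)\psi,\qquad \mathbb E\,G\exp(-\ell^2G/2)=\tfrac12k\psi.$$

Since $G^{-2}=\frac12\int_0^\infty\ell^3\exp(-\ell^2G/2)\,d\ell$, both $\zeta^2/G^2$ and $1/G$ are integrable, and

$$\mathbb E\frac{\zeta^2-G}{G^2}=\frac18\int_0^\infty\ell^3(1-4k+3k^2)\psi\,d\ell\ge\frac18\Big(\int_0^\infty\ell^3\psi\,d\ell-4\int_0^\infty\ell^2\psi\,d\ell\Big).$$

As $\psi\ge\psi\tanh\ell=-2\psi'$, integration by parts gives $\int\ell^3\psi\ge6\int\ell^2\psi$. The expectation is therefore positive. By dominated convergence it is the limit of $a^2\,\mathbb E\{(\zeta^2-G)/(1+aG)^2\}$ as $a\to\infty$. ∎

### A.2 The Effect of a Long Lag Window

Let $E$ be the zero-one matrix whose $i$-th column marks the lags of the $i$-th retained series in $R_t$, for $i=1,\dots,s+2$. A trend shifts $R_t$ by a vector of the form $Ev$. The next lemma says that the tested lags carry at most a share $C/m$ of the information about such a shift. Its proof is a discrete version of an inner variation from the calculus of variations.

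**Lemma A.6.** *Let Assumption 1 hold, let $t>p+\max(d,m)$, and put $\Omega=\operatorname{Var}(R_t)$. Then $\Omega\succeq cI$. If $d\ge m\ge2p$, then for all $v\in\mathbb R^{s+2}$,*

$$\|H'\Omega^{-1}Ev\|^2\le\frac Cm\,v'E'\Omega^{-1}Ev.$$

*Proof.* For a deterministic path $\phi_1,\dots,\phi_{t-1}$ in $\mathbb R^K$, with $\phi_i=0$ for $i\le0$, define

$$\mathcal E(\phi)=\sum_{i=1}^{t-1}\|\Sigma^{-1/2}A(L)\phi_i\|^2.$$

This is the quadratic form of the inverse covariance matrix of $(z_1,\dots,z_{t-1})$. It is at most $\kappa(1+\kappa)^2\sum_i\|\phi_i\|^2$, which gives $\Omega\succeq cI$. By the Schur complement formula, $r'\Omega^{-1}r$ is the minimum of $\mathcal E$ over paths that equal $r$ at the positions of the regressors.

Put $\mathcal E_0=v'E'\Omega^{-1}Ev$. Let $\mathcal E_1\le\mathcal E_0$ be the minimum obtained when the constraints at lags $1,\dots,p$ are dropped for all series. Dropping them only for $x_t$ gives

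$$\mathcal E_1\le\min_\theta(Ev+H\theta)'\Omega^{-1}(Ev+H\theta)\le\mathcal E_0-c\|H'\Omega^{-1}Ev\|^2,$$

where we used $H'\Omega^{-1}H\preceq CI$. It therefore suffices to show that $\mathcal E_0\le(1+C/m)\mathcal E_1$.

Let $\phi$ attain $\mathcal E_1$, and put $g_i=\Sigma^{-1/2}A(L)\phi_i$. Let $\vartheta_i$ equal 0 for $i\le t-m-1$ and 1 for $i\ge t-p$, and be linear in between. Its increments are at most $2/m$. Define

$$\tilde\phi_i=(1-\vartheta_i)\phi_i+\vartheta_i\phi_{i-p}.$$

The retained coordinates of $\phi$ equal $v$ on $[t-p-m,\,t-p-1]$. Those of $\tilde\phi$ therefore equal $v$ on $[t-p-m,\,t-1]$, and $\tilde\phi=\phi$ at earlier dates. Thus $\tilde\phi$ meets all the constraints and $\mathcal E_0\le\mathcal E(\tilde\phi)$. Moreover,

$$\Sigma^{-1/2}A(L)\tilde\phi_i=(1-\vartheta_i)g_i+\vartheta_ig_{i-p}+\Sigma^{-1/2}\sum_{j=1}^p(\vartheta_{i-j}-\vartheta_i)A_j(\phi_{i-j}-\phi_{i-j-p}).$$

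By convexity, the sum of the first two terms has squared $\ell_2$ norm at most

$$\sum_{i<t}(1-\vartheta_i+\vartheta_{i+p})\|g_i\|^2\le(1+2p/m)\mathcal E_1.$$

For the third term, set $\Psi_{-1}=0$ and note that $\Delta\phi_i=\sum_{j\ge0}(\Psi_j-\Psi_{j-1})\Sigma^{1/2}g_{i-j}$. Since $\sum_j\|\Psi_j-\Psi_{j-1}\|\le1+2\kappa$, Young's inequality gives $\sum_{i<t}\|\Delta\phi_i\|^2\le C\mathcal E_1$. The third term thus has $\ell_2$ norm at most $C\sqrt{\mathcal E_1}/m$. The triangle inequality completes the proof. ∎

### A.3 The Limit Distribution under Weak Trends

**Lemma A.7.** *Let the data follow (3) with $b=e_1$ and $\lambda_1>0$, and let $d\ge1$. There is a number $\nu\ge1$, not depending on $\lambda$, with $c(m+1)\le\nu\le C(m+1)$, such that the following holds. Take $n=s$ and put*

$$Q=\operatorname{diag}\big(\nu\lambda_1^2,(p+m)\lambda_2^2,\dots,(p+m)\lambda_s^2\big),\qquad g'=e_1'(I+GQ)^{-1}.$$

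*Then $\mathrm{Wald}\xrightarrow{d}(\mu+\sqrt{1-\omega}\,Z_1)^2+Z_2^2+\dots+Z_p^2$, where the $Z_j$ are standard normal and independent of each other and of $W$, and*

$$\mu=\frac{\varsigma\gamma\lambda_1}{\sqrt8}\,g'\!\int_0^1W\,dW_1,\qquad \omega=\frac{\varsigma^2\gamma^2\lambda_1^2}8\,g'Gg\le\frac{\gamma^2}{8\nu}.$$

*Here $\varsigma>0$ is a function of $W$ with $1\le\varsigma^{-2}\le1+\gamma^2/4$. If all $\lambda_j$ are equal and $a=(p+m)\lambda_1^2$, then*

$$|\mu|\ge c\gamma\lambda_1|\Xi_s(a)|.\tag{A.3}$$

*Proof.* Let $\bar E$ have $s$ columns. Its first column marks the lags of $w_{1,t}$ and $y_t$, and for $j\ge2$ its $j$-th column marks the lags of $w_{j,t}$. Lemma A.1 applies with $r_t=R_t$, $\tau_t=T^{-1/2}f_t$ and $\Lambda=\bar E\operatorname{diag}(\lambda)$. We have $B=(W_1+W_0)/\sqrt2$, where $W_0$ is independent of $W$.

The matrix $\Gamma$ is the stationary covariance of $R_t$ when $\lambda=0$. In that model $(y_t,x_t,w_t')'$ has a bounded spectral density. Together with Lemma A.6 this gives $cI\preceq\Gamma\preceq CI$. The controls $j\ge2$ are independent white noises, so

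$$\bar E'\Gamma^{-1}\bar E=\operatorname{diag}(\nu,p+m,\dots,p+m)$$

for some $\nu$ of exact order $m+1$. Hence $\Lambda'\Gamma^{-1}\Lambda=Q$.

We next compute the rows of $\Gamma^{-1}$ that belong to $X_t=H'R_t$. A stationary Gaussian AR(1) is reversible. The variables $\tilde\xi_i=x_{i-1}-\frac12x_i$, $i\le t-p$, are therefore independent standard normal and independent of $X_t$.

When $\lambda=0$ we have $w_{1,t-1}=\gamma\tilde\xi_{t-p}+v_{1,t-1}$. Apply the invertible linear map that replaces the surplus lags of $x_t$ by $\tilde\xi_{t-p},\dots,\tilde\xi_{t-p-d+1}$ and replaces $w_{1,t-1}$ by $v_{1,t-1}$. After this map, $X_t$, $\tilde\xi_{t-p}$, $v_{1,t-1}$ and the vector of remaining coordinates are mutually independent. As functions of $R_t$, the remaining coordinates do not involve $X_t$. With $\Gamma_X=\operatorname{Var}(X_t)$, it follows that

$$(H\theta+\bar Ev)'\Gamma^{-1}(H\theta+\bar Ev)=\theta'\Gamma_X^{-1}\theta+\tfrac14\theta_p^2+(v_1+\tfrac12\gamma\theta_p)^2+\mathcal Q(v),$$

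where $\mathcal Q$ is a non-negative quadratic form. Thus $\nu\ge1$ and

$$H'\Gamma^{-1}H=\Gamma_X^{-1}+\tfrac14(1+\gamma^2)e_pe_p',\qquad H'\Gamma^{-1}\Lambda=\tfrac12\gamma\lambda_1e_pe_1'.$$

Put $\varrho=\lambda_1^2e_1'(G^{-1}+Q)^{-1}e_1$. Since $Q\succeq\nu\lambda_1^2e_1e_1'$, we have $0\le\varrho\le1/\nu$. Woodbury's formula and the identity $S^{-1}\Lambda=\Gamma^{-1}\Lambda(I+GQ)^{-1}$ give

$$V=\Gamma_X^{-1}+\tfrac14\{1+\gamma^2(1-\varrho)\}e_pe_p',\qquad \Theta=\tfrac12\gamma\lambda_1V^{-1/2}e_p\,g'.$$

Let $\varsigma^2=e_p'V^{-1}e_p$. As $e_p'\Gamma_Xe_p=4/3$, we get $\varsigma^{-2}=1+\gamma^2(1-\varrho)/4$.

Integrating out $W_0$ in (A.2) shows that, given $W$, the vector $Y$ is normal with mean $2^{-1/2}\Theta\int W\,dW_1$ and covariance $I-\frac12\Theta G\Theta'$. Rotating $V^{-1/2}e_p$ onto the first axis gives the stated limit. The bound on $\omega$ follows from

$$\lambda_1^2\,g'Gg=\lambda_1^2\,e_1'(G^{-1}+Q)^{-1}G^{-1}(G^{-1}+Q)^{-1}e_1\le\varrho.$$

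Finally, suppose the $\lambda_j$ are equal. Put $k=ae_1'(I+aG)^{-1}Ge_1\in[0,1]$. The Sherman–Morrison formula gives

$$g'=\frac{e_1'(I+aG)^{-1}}{1-k+k\nu/(p+m)}.$$

The denominator is positive and at most $C$, which proves (A.3). ∎

### A.4 Proofs of Main Results

*Proof of Theorem 1, upper bounds.* Take any sequence of processes in $\mathcal P_s$. It suffices to bound the limits of Wald along further subsequences of an arbitrary subsequence.

**Step 1: normalization.** Put $n=s+2$. Write the first $n$ rows of $\Psi_\infty\Sigma^{1/2}$ as $\Phi_TO_T$, where $\Phi_T$ is $n\times n$ and $O_T$ has orthonormal rows. With $\Psi_k=0$ for $k<0$,

$$z_{t-j}=\Psi_\infty\sum_{i=1}^{t-1}u_i+\sum_{k=1}^{t-1}(\Psi_{k-j}-\Psi_\infty)u_{t-k}.$$

Let $U_T=\operatorname{Var}(R_T)^{-1/2}$, which is bounded by Lemma A.6. Then $r_t=U_TR_t$ has the form in Lemma A.1 with $\Lambda_T=\sqrt T\,U_TE\Phi_T$. The matrices $\Lambda_T$ are bounded, because $\Lambda_T\tau_{T-1}=r_T-\eta_T$ has bounded variance.

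Pass to a subsequence along which the hypotheses of Lemma A.1 hold and $U_TH\to F$. Since $\operatorname{Cov}(\tau_{t-1},\eta_t)=O(T^{-1/2})$, for each $\epsilon\in(0,1]$ we have

$$\operatorname{Var}(r_{\lfloor\epsilon T\rfloor})\to S_\epsilon:=\Gamma+\epsilon\Lambda\Lambda',\qquad S_1=I.$$

For $\epsilon=\min\{1,\lambda_{\min}(G)\}$ we have $S\succeq S_\epsilon\succeq\epsilon I$. Hence $S$ is almost surely positive definite.

The matrix $V=F'S^{-1}F$ is the limit of $H'(T^{-1}\sum_tR_tR_t')^{-1}H$. The inverse of the latter is the residual moment matrix of the tested lags given the other regressors. Since $d\ge1$, it is dominated by the moment matrix of $(x_{t-j}-x_{t-p-1})_{j\le p}$, whose norm is at most $C+o_p(1)$ by the argument for (A.1). Thus $V\succeq cI$, and (A.2) applies.

Lemma A.6 also gives $F'S_\epsilon^{-1}F\preceq CI$ for all $\epsilon$. Hence $V\preceq CI$, which is used in Remark 3.

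**Step 2: the share of the trends.** Let $m\ge2p$. Apply Lemma A.6 at date $\lfloor\epsilon T\rfloor$ to the vector $\sqrt T\Phi_Tv$ and let $T\to\infty$. This gives

$$\|F'S_\epsilon^{-1}\Lambda v\|^2\le\frac Cm\,v'\Lambda'S_\epsilon^{-1}\Lambda v\qquad\text{for all }v\text{ and all }\epsilon\in(0,1].$$

Let $\Pi$ be the orthogonal projector on the range of $\Lambda$. It commutes with $S_\epsilon=I-(1-\epsilon)\Lambda\Lambda'$ and with $S=I+\Lambda(G-I)\Lambda'$. The last display is therefore equivalent to $F'\Pi S_\epsilon^{-1}\Pi F\preceq(C/m)I$.

This deterministic inequality holds for every $\epsilon$, so we may use it at $\epsilon=\min\{1,\lambda_{\min}(G)\}$. Since $\Lambda G\Lambda'\preceq\Pi S\Pi$,

$$F'S^{-1}\Lambda G\Lambda'S^{-1}F\preceq F'\Pi S^{-1}\Pi F\preceq F'\Pi S_\epsilon^{-1}\Pi F\preceq\frac CmI.$$

Together with $V\succeq cI$ this yields

$$\|\Theta G\Theta'\|\le\frac C{m+1}.\tag{A.4}$$

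For $m<2p$, (A.4) holds because $\Theta G\Theta'\preceq I$.

**Step 3: conclusion.** By (A.4) and Lemma A.3(ii),

$$\mathbb E\|\Theta\zeta\|^2\le\frac C{m+1}\,\mathbb E\,\zeta'G^{-1}\zeta\le\frac{Cs}{m+1}.$$

Lemma A.2 and the portmanteau theorem give the upper bound in (4). Also $\mathbb E\|Y\|^2\le p+Cs/(m+1)$, so Markov's inequality gives the upper bound in (5). ∎

*Proof of Theorem 1, lower bounds.* We use (3) with $M=1$ and $b=e_1$. By Lemma A.7, the rejection probability at $q_\alpha$ converges to $\mathbb E\varphi_1(\mu,\omega)$.

**Step 1: many controls.** Fix $\epsilon\in(0,\frac14)$ and suppose $s\ge144\epsilon^{-3}$. Choose equal loadings with $a=(p+m)\lambda_1^2=\epsilon^2s$. Lemma A.4 and Markov's inequality give

$$P\big(|\Xi_s(a)|<\tfrac14\big)\le2\epsilon+12(\epsilon s)^{-1/2}\le3\epsilon.$$

By (A.3),

$$P\Big(\mu^2\ge c\,\epsilon^2\gamma^2\frac s{m+1}\Big)\ge1-3\epsilon.\tag{A.5}$$

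Take $\epsilon=1/6$ and $\gamma^2=\min\{1,(m+1)/s\}$. Put $\rho=\gamma^2s/(m+1)=\min\{1,s/(m+1)\}$. Then $\omega\le C\rho/s$, and Lemma A.2 gives

$$\mathbb E\varphi_1(\mu,\omega)-\alpha\ge c\rho-C\rho/s.$$

This proves the lower bound in (4) for $s\ge s_1$, where $s_1$ depends only on $(p,\alpha,\kappa)$.

**Step 2: few controls.** For $s<s_1$, take $\lambda_1^2=a_0/\nu$ and $\lambda_j=0$ for $j\ge2$. Then $g=e_1/(1+a_0G_{11})$. With $\zeta_1=\int W_1\,dW_1$ and $\rho=\gamma^2a_0/(8\nu)$,

$$\mu^2=\frac{\varsigma^2\rho\,\zeta_1^2}{(1+a_0G_{11})^2},\qquad \omega=\frac{\varsigma^2\rho\,G_{11}}{(1+a_0G_{11})^2}.$$

We have $|\varsigma^2-1|\le\gamma^2/4$ and $\rho\le C\gamma^2$. Lemmas A.2 and A.5 therefore give $\mathbb E\varphi_1-\alpha\ge\rho(c-C\gamma^2)$. A small constant $\gamma$ makes this at least $c/(m+1)$. As $s<s_1$, this completes (4).

**Step 3: large $s/(m+1)$.** Use (A.5) with $\gamma=1$. The limit of Wald is at least $(|\mu|-|Z_1|)_+^2$. Once $s/(m+1)$ exceeds a threshold depending only on $\epsilon$ and $(p,\alpha,\kappa)$, this is larger than $c\epsilon^2s/(m+1)$ with probability at least $1-4\epsilon$.

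Since $\epsilon$ is arbitrary, the size tends to one. Choosing $4\epsilon<1-\alpha$ gives the lower bound in (5) above the threshold. Below the threshold, the bound follows from $\mathrm{cv}_{s,d,m}\ge q_\alpha$, which is a consequence of (4). ∎

*Proof of Theorem 2.* Call an eligible regression a *core* regression if it uses no entry of $h_t$. The number of core regressions depends only on $(p,\bar d,\bar m)$. Because the loadings are equal, rotating $w_t$, $f_t$ and $v_t$ reduces each of them to the case $b=e_1$ without changing Wald.

**Step 1: core regressions.** The proof of Lemma A.7 holds for any subset of the first $p+\bar m$ lags of $y_t$, with constants that may now depend on $\bar m$. For $d\ge1$, (A.3) gives

$$\lim_{T\to\infty}P(\mathrm{Wald}\le q)\le P\big(|\Xi_s((p+m)\lambda_0^2)|<\tfrac14\big)+P\big(|Z_1|\ge c\lambda_0-\sqrt q\big).$$

Choose $\lambda_0$ to make the second term small. By Lemma A.4, the first term is then small for all large $s$. A union bound proves the first claim for core regressions.

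If $d=0$, then $S$ is block diagonal between $X_t$ and the other regressors. Every core statistic then equals

$$\Big\|\Gamma_X^{-1/2}T^{-1/2}\sum_tX_tu_{y,t}\Big\|^2+o_p(1),$$

which converges to $\chi^2_p$.

**Step 2: added regressors.** We have $h_{j,t}=\iota f_{j,t}+(I-\iota\iota')\varepsilon_{j,t}$. Each of the $O(T^2)$ candidate columns is thus a sum of two parts. The first is one of finitely many vectors of norm $O_p(T/\sqrt M)=O_p(1)$. The second is Gaussian white noise, independent of the core regressors and of $u_{y,t}$. The second parts have variance $1-1/M$, and their pairwise covariances are $0$ or $-1/M$.

Let $\mathbf C$ be the data matrix of the core regressors and $u_{y,t}$. Its norm is $O_p(\sqrt T)$. Bernstein's inequality for Gaussian quadratic forms, the Gaussian tail bound conditional on $\mathbf C$, and a union bound give

$$\max_{i,j}\big|\mathbf h_i'\mathbf h_j-T\mathbf 1\{i=j\}\big|+\max_i\|\mathbf h_i'\mathbf C\|=O_p\big(\sqrt{T\log T}\big),$$

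where $\mathbf h_i$ ranges over the candidate columns.

With probability tending to one, every set $\mathcal I$ of at most $k_T$ columns therefore has a Gram matrix bounded below by $(T/2)I$. The projector $\Pi_{\mathcal I}$ on its span satisfies

$$\max_{\mathcal I}\|\mathbf C'\Pi_{\mathcal I}\mathbf C\|=O_p(k_T\log T)=o_p(\sqrt T).$$

By the Frisch–Waugh–Lovell theorem, adding these columns changes the normalized Gram matrix, score and residual variance of the core regression by $o_p(1)$, uniformly in $\mathcal I$. Since $S\succeq\Gamma\succeq cI$, the same holds for Wald. The limit distributions in Step 1 are continuous, so both claims follow. ∎

## Appendix B. Verification of Assumption 1

We show that (3) belongs to $\mathcal P_s$ when $T\ge\max_j\lambda_j^2$. For $p\ge2$ it is already written as a VAR($p$). For $p=1$, substitute $x_{t-1}-\frac12x_t=\frac34x_{t-1}-\frac12\xi_t$ in the equation for $w_t$.

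In both cases $u_t$ is the image of the standard normal shocks under a linear map. The norms of this map and of its inverse are bounded by absolute constants, which gives Assumption 1(a).

The matrices $A_j$ have bounded norms, since $\|b\|=\|\iota\|=1$, $\gamma\le1$ and $T^{-1/2}\lambda_j\le1$. In the order $(h_t,x_t,w_t,y_t)$ the system is block triangular, so $\det A(z)=(1-z)^s(1-z/2)$.

The response of $h_t$ to its own errors is $I_s\otimes\iota\iota'$ at every positive horizon, and that of $x_t$ is $2^{-j}$ at horizon $j$. The series $w_t$ and $y_t$ are obtained from $h_t$, $x_t$ and their own errors by filters with bounded coefficients and at most $2p$ lags. Hence $\|\Psi_j-\Psi_\infty\|\le C_p2^{-j}$ for a constant $C_p$ depending only on $p$. This gives Assumption 1(b), with $\kappa_0$ depending only on $p$.

Finally, the equation for $y_t$ involves only lags of $w_t$. The null hypothesis therefore holds and regression (2) is correctly specified.
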